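# Understanding the Amplification Effect as Excess Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2020) explain the instability of deep Transformers by an *amplification effect*: at initialization, a random parameter change moves the output by about $C\sum_i\beta_{i,i}^2$ in variance, where $\beta_{i,i}$ is the dependency of sub-layer $i$ on its residual branch. We give a short proof that uses only forward moments. Parameter noise inflates the variance of the output and leaves its inner product with the original output almost unchanged, so the output change is the excess variance. For the linear and ReLU sub-layers on which the original derivation rests, this gives an exact identity at every width and depth. A separate argument treats softmax attention, which that derivation does not analyze. There the formula is no longer exact, but in the wide limit the sum $\sum_i\beta_{i,i}^2$ is correct up to an additive error bounded independently of depth.

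## 1 Introduction

The ease of training a Transformer (Vaswani et al., 2017) depends on where its layer norms are placed. Liu et al. (2020) trace this to the weight each sub-layer gives its own residual branch. Their main result (their Theorem 2) estimates the output change under a random parameter perturbation as

$$\mathrm{Var}[\mathcal F(x_0,W)-\mathcal F(x_0,W^*)]\approx C\sum_{i=1}^N\beta_{i,i}^2. \tag{1}$$

It predicts logarithmic growth in depth for Pre-LN and linear growth for Post-LN, and it motivates their Admin initialization. In this paper we ask: *how little is needed to prove (1)?*

The original derivation follows the difference between the two networks. It expands this difference over all earlier branches and relates the coefficients of consecutive layers. It then splits each branch difference into an inherited part and a new part. The two parts are taken to be uncorrelated. The inherited part is taken to keep its variance, on the grounds that sub-layers consist mostly of linear maps and ReLUs. The new part is taken to have the same variance in every layer.

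We observe that these steps can all be skipped by expanding one square at the output:

$$\|x-x^*\|^2=\|x\|^2+\|x^*\|^2-2\langle x,x^*\rangle .$$

The first term is $1$. Each sub-layer multiplies the second by $1+C\beta_{i,i}^2$. The inner product stays at $1$, apart from a negligible contribution from ReLUs that change sign. Hence the output change is about $\prod_i(1+C\beta_{i,i}^2)-1$, whose leading term is (1). This is Theorem 1, and its complete proof is in Appendix A.

We then go beyond the original derivation and keep the softmax (Theorem 2). That proof is longer, and Theorem 1 does not depend on it.

## 2 Preliminaries

**Notations.** Hidden states are $n\times D$ matrices with one row per token, and $N$ counts sub-layers. For random matrices of the same shape, $\langle x,y\rangle$ is the expected average of the entrywise products, and $\|x\|^2=\langle x,x\rangle$. If $x$ has mean zero, then $\mathrm{Var}[x]=\|x\|^2$. The input $x_0$ is fixed, with $\|x_0\|=1$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

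**Residual Branches.** A feedforward branch is $f(x)=(xA)_+B$. A self-attention branch with $H$ heads of dimension $d=D/H$ is

$$f(x)=\sum_{j=1}^H P_j\,xA_jB_j,\qquad P_j=\mathrm{softmax}\big(\tau\,xW_j^{(Q)}(xW_j^{(K)})^T\big),$$

where $\tau>0$ is fixed. Treating attention as a linear module replaces it by $f(x)=xAB$, where $A$ and $B$ concatenate the heads. The replacement is exact when all input tokens coincide.

**Initialization and Perturbation.** We set $W^*=W+\delta$ with $\delta=\varepsilon\xi$. All entries of $W$ and $\xi$ are independent and symmetrically distributed. Within each weight matrix, the entries of $W$ and $\xi$ share one finite positive variance, so $\varepsilon$ is the relative noise level. Liu et al. state only that $\delta$ is independent of $W$. Their derivation also needs the changes in different branches to be uncorrelated, and (1) fails without such a condition (Appendix C).

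**Layer Norm and Layer Dependency.** As in Liu et al., layer norm is modeled as division by the standard deviation at initialization. Put $a_i=f_i(x_{i-1},W_i)$ and $v_i=\|a_i\|^2$. The normalized state $x_i$ is $\omega_ix_{i-1}+a_i$ divided by its norm, where $\omega_i=1$ for Post-LN and $\omega_i^2=1+\sum_{j<i}v_j$ for Pre-LN. Every branch ends in an independent centered matrix, so $\langle x_{i-1},a_i\rangle=0$. With $\mathcal G_i=f_i/\sqrt{v_i}$, we get

$$x_i=\alpha_ix_{i-1}+\beta_i\,\mathcal G_i(x_{i-1},W_i),\qquad \beta_i^2=\frac{v_i}{\omega_i^2+v_i}=1-\alpha_i^2 . \tag{2}$$

Here $\beta_i$ is their $\beta_{i,i}$, and $\mathcal F(x_0,W)=x_N$. Any positive scalars $\omega_i$ are allowed, which includes Admin at initialization.

Their hypothesis is that the layer dependency is unchanged by the perturbation. Accordingly, the perturbed states $x_i^*$ follow (2) with $W^*$ in place of $W$ and with the same $\alpha_i,\beta_i,\mathcal G_i$. Throughout,

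$$C=(1+\varepsilon^2)^2-1,\qquad S_i=\sum_{j\le i}\beta_j^2 .$$

## 3 Amplification from Excess Variance

We first state the result in the setting of the original derivation. We then restore the softmax and compare the two layer norm positions.

### 3.1 Output Change at Initialization

**Theorem 1.** *Suppose each branch has the form $(xA)_+B$ or $xAB$. For all widths, depths and noise levels,*

$$\mathrm{Var}[\mathcal F(x_0,W)-\mathcal F(x_0,W^*)]=\prod_{i=1}^N(1+C\beta_i^2)-1-2\sum_{i=1}^N\beta_i^2e_i, \tag{3}$$

*where $e_i\ge0$, and $e_i=o(C)$ as $\varepsilon\to0$ for a fixed network. In particular, the output change is $C\sum_{i=1}^N\beta_i^2+o(C)$.*

The proof is in Appendix A. Since $e_i\ge0$, the output change is at most $\exp(CS_N)-1$, and thus at most $2CS_N$ whenever $CS_N\le1$. This bound is uniform in width and depth.

Taking $N=1$ and $\beta_1=1$ in the proof shows that $C+o(C)$ is the output change of a single normalized branch. So $C$ has the meaning that Liu et al. give it.

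### 3.2 Impact of the Softmax

With distinct tokens, the softmax contributes to the output change at leading order, and no depth-independent constant makes (1) exact (Appendix C). Intuitively, however, attention draws the tokens together, and on nearly equal tokens it is nearly linear. The total discrepancy therefore stays bounded.

By the *wide limit* we mean the following setting:

- $W$ and $\xi$ are Gaussian, with variances that are fixed multiples of $1/\text{fan-in}$. For queries and keys the multiple is absorbed into $\tau$.
- The number of heads and the feedforward width tend to infinity, with $n,d,\tau,N$ fixed.
- The $\beta_i$ converge, and we use the same symbols for their limits.
- The input Gram matrix $x_0x_0^T/D$ is fixed, with unit diagonal and nonnegative entries.

**Theorem 2.** *Consider feedforward and softmax self-attention sub-layers in the wide limit, with attention either unmasked throughout or causal throughout. Suppose that for some $c>0$ the attention sub-layers contribute at least $cS_i$ to each sum $S_i$. Then*

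$$\limsup_{\varepsilon\to0}\Big|\frac1C\lim_{\text{width}\to\infty}\mathrm{Var}[\mathcal F(x_0,W)-\mathcal F(x_0,W^*)]-\sum_{i=1}^N\beta_i^2\Big|\le L,$$

*where $L$ depends only on $n,d,\tau,c$.*

The proof is in Appendix B.

### 3.3 Pre-LN and Post-LN

Let attention and feedforward sub-layers alternate, starting with attention, and initialize all sub-layers of one type alike. Then the $v_i$ lie in a fixed interval $[v_{\min},v_{\max}]\subset(0,\infty)$, by (4) or (7) below.

Pre-LN has $\beta_i^2=v_i/(1+v_1+\dots+v_i)=\Theta(1/i)$, and Post-LN has $\beta_i^2=v_i/(1+v_i)=\Theta(1)$. In both cases $\beta_{i+1}^2\le(v_{\max}/v_{\min})\beta_i^2$, so Theorem 2 applies with $c=v_{\min}/(v_{\min}+v_{\max})$. In the setting of either theorem, we obtain the following for large $N$.

**Corollary 1.** *To first order in $C$, the output change of Pre-LN is $\Theta(C\log N)$.*

**Corollary 2.** *To first order in $C$, the output change of Post-LN is $\Theta(CN)$.*

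## 4 Related Work

**Transformer Sensitivity.** Formula (1), the layer dependency model and the two growth rates are due to Liu et al. (2020). Wang et al. (2022) bound the model update after reducing to hidden dimension one. Tarawneh (2026) derives a related growth law from an assumption of norm-preserving propagation. Kedia et al. (2024) give moment formulas for Transformer components, and Alekseev (2026) studies Jacobian norms under uniform attention.

Appendix B builds on two known ideas and proves the versions it needs. One is the many-head limit (Hron et al., 2020). The other is the collapse of token representations with depth (Dong et al., 2021; Noci et al., 2022), which we obtain by the classical Doeblin minorization argument.

**Moments of Random ReLU Networks.** Computing a ReLU second moment by reflection goes back to He et al. (2015), and we apply it to a pair of pre-activations. For Gaussian weights the resulting quantity is the arc-cosine kernel (Cho and Saul, 2009). Following the inner product of two forward passes is standard in mean-field theory (Poole et al., 2016), and products like the one in (3) describe forward variances of residual networks (Hayou et al., 2021).

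The closest result to Theorem 1 is the forward–backward duality of Littwin et al. (2020). Using sums over paths, they express the expected squared parameter Jacobian of a finite Gaussian ReLU residual network as a forward moment of a reduced network. This gives the first-order sensitivity of their architecture, and we credit them with the principle that forward moments determine sensitivity. Our argument needs no paths, Jacobians or Gaussian weights, and it applies to finite perturbations.

## 5 Conclusion

For linear and ReLU sub-layers, the amplification effect is the variance that parameter noise adds to the forward pass, and two scalar recursions prove it. In wide networks, softmax attention changes the coefficient $\sum_i\beta_{i,i}^2$ by a bounded amount. Both results use the layer norm model of Liu et al. We make no claim about softmax attention on distinct tokens at finite width, or about perturbations that depend on $W$, such as gradient updates.

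# Appendices

## A Proof of Theorem 1

We compute two moments for one branch and then pass them through the network.

*Proof.* Positive constants cancel in $\mathcal G_i$. We may therefore write each branch as $\psi(xA)B$, where the weights have variance $1/\text{fan-in}$ and $\psi(a)$ is $\sqrt2\,a_+$ or $a$.

If $(x,y)$ is independent of $(A,A^*)$, expanding the matrix products gives

$$\langle xA,yA^*\rangle=\langle x,y\rangle,\qquad \|yA^*\|^2=(1+\varepsilon^2)\|y\|^2 ,$$

and the same holds for $B$. The pair $(z,z^*)=(xA,yA^*)$ has the same law as $(-z,-z^*)$. Since $a_+b_++a_-b_-=ab+(ab)_-$ for all real $a,b$, it follows that

$$\langle\psi(z),\psi(z^*)\rangle=\langle z,z^*\rangle+e,\qquad \|\psi(z^*)\|^2=\|z^*\|^2 .$$

Here $e\ge 0$ is the expected entrywise average of $(zz^*)_-$ for a ReLU branch, and $e=0$ for a linear one. Applying these identities to $A$, $\psi$ and $B$ in turn,

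$$\langle\psi(xA)B,\psi(yA^*)B^*\rangle=\langle x,y\rangle+e,\qquad \|\psi(yA^*)B^*\|^2=(1+C)\|y\|^2 . \tag{4}$$

At $\varepsilon=0$, this shows that $\psi(xA)B$ is already normalized, so it equals $\mathcal G_i$.

The matrices $B$ and $B^*$ are centered and independent of everything before them. Hence both branch outputs are orthogonal to both shortcuts, and (2) and (4) give

$$\|x_i^*\|^2=(1+C\beta_i^2)\|x_{i-1}^*\|^2,\qquad \langle x_i,x_i^*\rangle=\langle x_{i-1},x_{i-1}^*\rangle+\beta_i^2e_i .$$

Both sequences start at $1$. Also $\|x_N\|=1$ and $\mathbb Ex_N=\mathbb Ex_N^*=\alpha_1\cdots\alpha_Nx_0$. Therefore

$$\mathrm{Var}[x_N-x_N^*]=1+\prod_i(1+C\beta_i^2)-2\Big(1+\sum_i\beta_i^2e_i\Big),$$

which is (3).

It remains to bound $e_i$. Let $z,z^*$ now be corresponding scalar pre-activations. Since $\psi$ is Lipschitz and $\psi(0)=0$, the triangle inequality gives $|z-z^*|\le\varepsilon Z$ for all $\varepsilon\le1$, where $Z$ is a polynomial in the Frobenius norms of the matrices of $W$ and $\xi$. Each matrix is used once, so $Z$ has degree at most one in each norm. By independence, $\mathbb EZ^2<\infty$. If $zz^*<0$, then $|z|$ and $|z^*|$ are both at most $|z-z^*|$. Thus

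$$\varepsilon^{-2}\,\mathbb E(zz^*)_-\le\mathbb E\big[Z^2\,\mathbf 1\{0<|z|\le\varepsilon Z\}\big]\to0$$

by dominated convergence. As $C\sim2\varepsilon^2$, we have $e_i=o(C)$. ∎

**Remark 1.** One may instead renormalize the perturbed branches to unit variance, keeping the same $\beta_i$. This multiplies them by $r=1/(1+\varepsilon^2)$. Then $\|x_i^*\|=1$, and the same proof gives

$$\langle x_i,x_i^*\rangle=\big(1-(1-r)\beta_i^2\big)\langle x_{i-1},x_{i-1}^*\rangle+o(C).$$

Since $2(1-r)\sim C$, the output change is again $CS_N+o(C)$.

**Remark 2.** If the two matrices of sub-layer $i$ have their own noise levels $\varepsilon_i$ and $\varepsilon_i'$, then (3) holds with $C_i=(1+\varepsilon_i^2)(1+\varepsilon_i'^2)-1$ in the $i$-th factor.

## B Proof of Theorem 2

We identify the wide limit, show that the tokens collapse, and sum the errors made before they do. In this appendix, $|\cdot|$ is the largest absolute entry of a matrix and $J$ is the all-ones matrix. The letter $L$ denotes constants depending only on $n,d,\tau,c$. As before, we rescale the weights to variance $1/\text{fan-in}$.

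### B.1 The Wide Limit

Let $\Gamma_i$ be the $2n\times2n$ Gram matrix of the rows of $x_i$ and $x_i^*$, divided by $D$. We claim that $\Gamma_i$ converges in probability to a deterministic matrix and has second moments bounded uniformly in the width. Its expectation then converges too.

Assume this for $\Gamma=\Gamma_{i-1}$, and condition on the inputs of sub-layer $i$. Let $a$ range over the columns of $A$, $W^{(Q)}$ and $W^{(K)}$. The pairs $(z,z^*)=(x_{i-1}a,\,x_{i-1}^*a^*)$ are i.i.d. centered Gaussian vectors, with covariance linear in $\Gamma$. A column of hidden activations is

$$h=\sqrt2\,z_+\quad\text{or}\quad h=Pz,\qquad P=\mathrm{softmax}(\tau qk^T),$$

and likewise for $h^*$. The columns of $(q,q^*)$ and $(k,k^*)$ are $2d$ further independent copies of $(z,z^*)$.

The hidden units, or the heads, are thus conditionally i.i.d. Since $|h|\le\sqrt2|z|$ and $|h^*|\le\sqrt2|z^*|$, their second moments are continuous in $\Gamma$ and their fourth moments are $O((\mathrm{tr}\,\Gamma)^2)$. By Chebyshev's inequality, the joint Gram matrix of the hidden activations converges, and it has bounded second moments.

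Now condition on the hidden activations as well. Multiplication by $(B,B^*)$ produces i.i.d. centered Gaussian columns, so the same argument applies to the branch outputs. Their cross Gram matrix with the shortcuts has mean zero and variance $O(1/D)$. The squared normalizer of the branch converges to $\sigma^2=\mathrm{tr}(T)/n$, where $T=\mathbb Ehh^T$ is evaluated at the limit of $\Gamma$. It is positive by (7) below, which uses only the limit at sub-layer $i-1$. This proves the claim.

Let $K_i,K_i^*,U_i$ be the limiting $n\times n$ Gram matrices of $x_i$, $x_i^*$ and $x_i-x_i^*$. We drop the subscript $i-1$. In the limit,

$$\mathbb Ezz^T=K,\qquad \mathbb Ez^*z^{*T}=(1+\varepsilon^2)K^*,\qquad \mathbb E(z-z^*)(z-z^*)^T=U+\varepsilon^2K^*,$$

and

$$K_i=\alpha_i^2K+\beta_i^2\sigma^{-2}T, \tag{5}$$

$$U_i=\alpha_i^2U+\beta_i^2\sigma^{-2}\big(\mathbb E(h-h^*)(h-h^*)^T+\varepsilon^2\,\mathbb Eh^*h^{*T}\big). \tag{6}$$

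The limiting output change is $\mathrm{tr}(U_N)/n$.

### B.2 Token Collapse

Let $m$ and $M$ be the smallest and largest entries of $K$, and put $g=1-m/M$. Since $K$ is positive semidefinite with trace $n$, we have $m\le1\le M\le n$, and $M$ is attained on the diagonal.

All entries of $T$ lie in $[m,M]$. For a feedforward branch, reflection gives $T_{st}=\mathbb E(z_sz_t)_+\in[K_{st},M]$ and $T_{tt}=K_{tt}$. For attention, the entries of $T=\mathbb E\,PKP^T$ are averages of entries of $K$. By (5), the property $m\ge0$ passes from the input to every layer.

For attention we can say more. There is a token $r$ with $K_{rr}=M$ to which every token can attend. This is clear without a mask. With a causal mask we take $r=1$: both branch types have $T_{11}=K_{11}$, so the $(1,1)$ entry remains the largest at every layer. Hence

$$T_{st}\ge m+\mathbb E[P_{sr}P_{tr}](M-m)\ge m+\kappa(M-m)\ge\kappa .$$

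Here $\kappa\in(0,1]$ depends only on $n,d,\tau$. It exists because the expectation is positive and continuous on the compact set of positive semidefinite $K$ with trace $n$. Consequently, for both branch types, the diagonal of $K_i$ stays positive and

$$\kappa\le\sigma^2\le n,\qquad |K-J|,\ |T-J|,\ |\sigma^2-1|\le M-m\le ng. \tag{7}$$

By (5), $K_i$ is a positive multiple of $(1-\theta)K+\theta T$, where $\theta=\beta_i^2/(\alpha_i^2\sigma^2+\beta_i^2)\ge\beta_i^2/n$. So a feedforward sub-layer does not increase $g$, and an attention sub-layer multiplies it by at most $1-\kappa\beta_i^2/n$. Since $g_0\le1$,

$$g_i\le\exp(-\kappa cS_i/n). \tag{8}$$

### B.3 Accumulated Error

Define

$$R_i=\limsup_{\varepsilon\to0}\big|\varepsilon^{-2}U_i-2S_iJ\big|,$$

so that $R_0=0$. Suppose $R=R_{i-1}$ is finite. Then $U=O(\varepsilon^2)$, and $K^*\to K$ by Cauchy–Schwarz. The Gaussian vector $w=(z-z^*)/\varepsilon$ has covariance $V=\varepsilon^{-2}U+K^*$, and (7) gives

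$$|V-(2S+1)J|\le R+ng+o(1). \tag{9}$$

Put $V'=V$ for a feedforward branch and $V'=\mathbb E\,PVP^T$ for attention. The entries of $V'$ are averages of those of $V$, so $V'$ also satisfies (9). We claim that

$$\big|\varepsilon^{-2}\,\mathbb E(h-h^*)(h-h^*)^T-V'\big|\le Lg^{1/4}|V|+o(1). \tag{10}$$

**Feedforward.** Average $\varepsilon^{-2}(h_s-h_s^*)(h_t-h_t^*)$ over the reflection $(z,z^*)\mapsto(-z,-z^*)$. The result is at most $2|w_sw_t|$ in absolute value. It equals $w_sw_t$ when $z_s,z_t,z_s^*,z_t^*$ all have the same sign.

The probability that their signs differ tends to $\arccos(\rho)/\pi$, where $\rho\ge m/M=1-g$ is the correlation of $z_s$ and $z_t$. This limit is at most $\sqrt g$. Since $\mathbb Ew_s^2w_t^2\le3|V|^2$, Cauchy–Schwarz gives (10).

**Attention.** The rows of $P-P^*$ sum to zero, so

$$\frac{h-h^*}{\varepsilon}=Pw+y,\qquad y_t=\sum_s\frac{(P-P^*)_{ts}}{\varepsilon}\,(z_s^*-z_1^*). \tag{11}$$

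The softmax is Lipschitz, and $qk^T-q^*k^{*T}=(q-q^*)k^T+q^*(k-k^*)^T$. Hence each entry of $(P-P^*)/\varepsilon$ has second moment at most $L|V|$ for small $\varepsilon$. By (7), $\mathbb E(z_s^*-z_1^*)^2\le2ng+o(1)$.

As $(P,P^*)$ is independent of $(z,z^*)$, we get $\mathbb Ey_t^2\le Lg|V|+o(1)$ and $\mathbb E(Pw)(Pw)^T=V'$. Since $|V'|\le|V|$ and $g\le1$, Cauchy–Schwarz again gives (10).

**Summation.** By (10), $h-h^*\to0$ in mean square, so $\mathbb Eh^*h^{*T}\to T$. Combining (7), (9) and (10), the bracket in (6), divided by $\varepsilon^2\sigma^2$, is within

$$R+Lg^{1/4}(R+S+1)+o(1)$$

of $(2S+2)J$. Because $2S_i=\alpha_i^2\cdot2S+\beta_i^2(2S+2)$, it follows that

$$R_i\le R+L\beta_i^2g^{1/4}(R+S+1).$$

Put $\gamma=\kappa c/(4n)$. By (8),

$$1+R_i\le(1+R_{i-1})\big(1+L\beta_i^2(1+S_{i-1})e^{-\gamma S_{i-1}}\big).$$

Finally, $\beta_i^2=S_i-S_{i-1}\le1$, so

$$\log(1+R_N)\le L\sum_i\beta_i^2(1+S_{i-1})e^{-\gamma S_{i-1}}\le Le^{\gamma}\int_0^\infty(1+s)e^{-\gamma s}\,ds .$$

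The right side does not depend on $N$. Taking the normalized trace of $U_N$ and using $C\sim2\varepsilon^2$ proves Theorem 2. ∎

## C Limits of the Estimate

**The additive error in Theorem 2 is needed.** Take one unmasked attention sub-layer with $n\ge2$ and $K_0=I$. In (11), $w$ is then a standard Gaussian vector independent of $z$, and $z^*=z-\varepsilon w$. Therefore

$$\mathbb E\sum_t(Pw)_t^2=n\sigma^2,\qquad \mathbb E\sum_t(Pw)_ty_t=-\mathbb E\,\mathrm{tr}\big(P(P-P^*)^T\big)\to0,$$

$$\mathbb E\sum_ty_t^2=\frac{1+\varepsilon^2}{\varepsilon^2}\,\mathbb E\sum_{t,s}(P-P^*)_{ts}^2 .$$

The derivative of the logits at $\varepsilon=0$ almost surely has nonconstant rows, so the derivative of $P^*$ is nonzero. By Fatou's lemma, the last expression has a positive lower limit.

By (6), the ratio of the output change to $CS_1$ then has lower limit greater than $1$. For Post-LN on the same input, Theorem 2 shows that the corresponding ratio tends to $1$ as $N\to\infty$. No single constant makes (1) exact to first order at all depths.

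**Independence of $\delta$ from $W$ is not enough.** Take one token and Pre-LN with Gaussian branches $\sqrt2\,(xA)_+B$ of hidden width $D_f$, with weights of variance $1/\text{fan-in}$. Every branch enters $x_N$ with coefficient $(N+1)^{-1/2}$, and $S_N\le\log(N+1)$.

Let $\delta$ add $\varepsilon\eta/D_f$ to every entry of every $B$, where $\eta$ is a single uniform random sign independent of $W$. Write $\bar h_j^*$ for the average hidden activation of the $j$-th perturbed branch. The covariance of $\eta$ with any entry of $x_N^*-x_N$ is

$$\frac{\varepsilon}{\sqrt{N+1}}\sum_{j=1}^N\mathbb E\bar h_j^* .$$

Let $\varepsilon\to0$ and then let the widths grow. By the argument of B.1 for the unperturbed network, each $\bar h_j^*$ tends to $1/\sqrt\pi$ in mean square. By Cauchy–Schwarz, the output change is asymptotically at least $(\varepsilon^2/\pi)\,N^2/(N+1)$, whereas a single branch changes by $\varepsilon^2/\pi$. The growth is at least linear in $N$ although $S_N$ is logarithmic, so (1) requires a condition on the noise such as the one in Section 2.
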